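\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}

\title{Proving the DP-PMLF Convergence Bound\\ via the Cauchy--Schwarz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DP-PMLF is a variant of Differentially Private Stochastic Gradient Descent (DPSGD) that combines per-sample momentum with a low-pass filter. Its convergence theorem bounds the expected squared gradient norm by a sum of five terms. The existing proof uses a $z$-transform, a variance estimate, a clipping bias estimate and a descent argument. We give a proof of a few lines that needs none of these. By the Cauchy--Schwarz inequality, one of the five terms, $G^2/\Gamma_{SGD}$, is already an upper bound. The argument uses two of the five original assumptions, allows every step size, and gives the optimal constant. It also applies to arbitrary sequences of iterates, which limits what the theorem can tell us about the algorithm.
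\end{abstract}

\section{Introduction}

Models trained on sensitive records can leak those records. \textit{DPSGD} \citep{abadi} limits this leakage by clipping each per-sample gradient and perturbing the batch average with Gaussian noise. Both operations cost accuracy: the first biases the update and the second increases its variance.

\citet{xu} proposed \textit{DP-PMLF} to reduce both costs. The method averages each sample's gradients over recent iterates before clipping, and then filters the noisy batch averages. Their main theorem (Theorem~1 there) bounds the expected squared gradient norm by
\begin{equation}\label{eq.target}
\cO\left(\frac{f(x_0)-f^*}{\eta T}+L\eta C^2+\frac{L\eta\, d\,\sigma_{DP}^2}{\Gamma_{DP}}+\frac{G^2}{\Gamma_{SGD}}+\frac{\sigma_{SGD}^2}{\rho^2\,\Gamma_{SGD}}\right).
\end{equation}
Here $G$ bounds the gradients, and the ratios $\Gamma_{DP}$ and $\Gamma_{SGD}$ combine the filter weights with the auto-correlation of the gradients. Section~\ref{sec.p} gives all definitions.

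In this work, we observe that a gradient can have a large auto-correlation coefficient with a bounded earlier gradient only if it is itself small. Averaging this fact with the filter weights proves \eqref{eq.target}. We make three contributions:
\begin{itemize}
\item We give a short, self-contained proof of \eqref{eq.target} that does not analyze the update rule.
\item We strengthen the theorem. The fourth term suffices, and smoothness, bounded variance, independent sampling noise and the step size condition can all be removed.
\item We show with one example that our constant is optimal, and that the theorem fails if the conventions of its original proof are abandoned.
\end{itemize}

\section{Related Work}

DP-PMLF draws on two lines of research.

\textbf{DP Noise Reduction:}
\citet{doppler} introduced low-pass filtering for private optimizers. The auto-correlation assumption, the ratio that became $\Gamma_{DP}$, and the random output index used below are due to them. Their theorem takes $C\ge G$, so that clipping is inactive, and has no term of the form $G^2/\Gamma_{SGD}$. Our argument does not reprove it. \citet{disk} later analyzed a simplified Kalman filter without the auto-correlation assumption.

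\textbf{Clipping Bias Reduction:}
\citet{koloskova} showed that clipping leaves an unavoidable bias under bounded variance. \citet{xiao} related this bias to the sampling noise and proposed momentum before clipping, a device that \citet{bhusal} apply to private Muon. \citet{curv} instead use approximate curvature information to reduce the bias.

The closest work is \citet{xu}, which contains the only earlier proof of \eqref{eq.target} that we know of. We take the algorithm, the statement and most of the notation from that paper, and use none of its lemmas.

\section{Preliminaries}\label{sec.p}

We first recall the optimization problem and its assumptions, and then the algorithm and the statement to be proved.

\subsection{Empirical Risk Minimization (ERM)}

For a dataset $D$ of $n$ samples, let $f(x)=\frac1n\sum_{\xi\in D}f^{(\xi)}(x)$ on $\mathbb{R}^d$, and let $f^*=\min_x f(x)$. The iterates are $x_0,\dots,x_T$. We set $x_i=x_0$ for $i<0$; any other choice of these points would serve in our convergence proof. \citet{xu} assume the following.

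\begin{assumption}[$L$-Smoothness]\label{a.smooth}
$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.
\end{assumption}

\begin{assumption}[Bounded Variance]\label{a.var}
$\E_\xi\|\nabla f^{(\xi)}(x)-\nabla f(x)\|^2\le\sigma_{SGD}^2$ for all $x$.
\end{assumption}

\begin{assumption}[Bounded Gradient]\label{a.bound}
$\|\nabla f^{(\xi)}(x)\|\le G$ for all $x$ and $\xi$. In particular, $\|\nabla f(x)\|\le G$.
\end{assumption}

\begin{assumption}[Gradient Auto-Correlation]\label{a.corr}
For $0\le t<T$ and $r\ge0$, there are numbers $c_{t,r}\ge0$ and $c_{t,-r}$ with
\[
\E\langle\nabla f(x_t),\nabla f(x_{t-r})\rangle\ \ge\ c_{t,r}\,\E\|\nabla f(x_t)\|^2+c_{t,-r}\,\E\|\nabla f(x_{t-r})\|^2 .
\]
\end{assumption}

\begin{assumption}[Independent Sampling Noise]\label{a.ind}
The vectors $\zeta_i^{(\xi)}=\nabla f^{(\xi)}(x_i)-\nabla f(x_i)$ satisfy $\E\langle\zeta_i^{(\xi)},\zeta_j^{(\xi)}\rangle=0$ for $i\ne j$.
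\end{assumption}

Assumption~\ref{a.corr} was originally stated without expectations, and that form implies ours. We let the coefficients depend on $t$, and write $c_r$ and $c_{-r}$ when they do not. Only Assumptions~\ref{a.bound} and~\ref{a.corr} enter our proof.

\subsection{DP-PMLF and Its Convergence Bound}

Fix a momentum length $k$ and a factor $\beta\in(0,1]$. Put $\hat\beta_j=\beta^j/\sum_{i=0}^{k-1}\beta^i$ for $0\le j<k$, and $\rho^{-2}=\sum_j\hat\beta_j^2$. At iteration $t$, DP-PMLF draws a minibatch $\mathcal{B}_t$ of size $B$ and noise $w_t\sim\mathcal{N}(0,\sigma_{DP}^2I_d)$, and computes
\begin{align*}
\bar v_t&=\frac1B\sum_{\xi\in\mathcal{B}_t}\operatorname{clip}\Big(\sum_{j=0}^{k-1}\hat\beta_j\nabla f^{(\xi)}(x_{t-j}),\,C\Big)+w_t,\\
m_t&=-\sum_{r=1}^{n_a}a_rm_{t-r}+\sum_{r=0}^{n_b}b_r\bar v_{t-r},
\qquad x_{t+1}=x_t-\eta\,\frac{m_t}{c_{m,t}}.
\end{align*}
Here $\operatorname{clip}(v,C)=\min\{1,C/\|v\|\}\,v$. The filter starts from the zero state and satisfies $\sum_rb_r-\sum_ra_r=1$. Its impulse response is $\kappa_0,\kappa_1,\dots$, and $c_{m,t}=\sum_{r=0}^t\kappa_r$ is its response to the constant input $1$.

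Write $\sum_{t,r}$ for the sum over $0\le r\le t<T$, and define
\[
\hat\kappa_{t,r}=\frac{\kappa_r}{c_{m,t}},\qquad
\hat c_{t,r}=\sum_{j=0}^{k-1}\hat\beta_j\,c_{t,r+j},\qquad
S=\sum_{t,r}\hat\kappa_{t,r}\,\hat c_{t,r},\qquad
H=\sum_{t,r}\frac{\hat\kappa_{t,r}}{\hat c_{t,r}}.
\]
Terms of zero weight are omitted, and the definition of $H$ requires $\hat c_{t,r}>0$ in the others. Note that $\sum_{t,r}\hat\kappa_{t,r}=T$. The ratios in \eqref{eq.target} are
\[
\Gamma_{DP}=\frac{S}{\sum_{t,r}\hat\kappa_{t,r}^2},\qquad \Gamma_{SGD}=\frac SH .
\]
The theorem of \citet{xu} asserts the bound \eqref{eq.target} under Assumptions~\ref{a.smooth}--\ref{a.ind} when
\begin{equation}\label{eq.step}
\eta^2\le\frac{\sigma_{SGD}^2}{L^2k^3(C^2+d\sigma_{DP}^2)}.
\end{equation}
Three conventions are fixed by their appendix rather than by the statement, so we record them here.

\medskip\noindent\textbf{Filter Weights.}
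The filter is treated as a convex combination, that is, $\hat\kappa_{t,r}\ge0$. We adopt this convention. It holds for every filter in their experiments (Appendix~\ref{app.filters}), and the theorem is false without it (Proposition~\ref{prop}(iii)).

\medskip\noindent\textbf{Output Index.}
The quantity that their proof bounds is the weighted average
\[
\E\|\nabla f(x_\tau)\|^2=\frac1S\sum_{t,r}\hat\kappa_{t,r}\,\hat c_{t,r}\,\E\|\nabla f(x_t)\|^2 ,
\]
where $\tau$ is an independent index with $\Pr[\tau=t]=\frac1S\sum_{r\le t}\hat\kappa_{t,r}\hat c_{t,r}$, as in \citet{doppler}.

\medskip\noindent\textbf{Correlation Coefficients.}
Their proof uses both of the following conditions:
\[
\text{(A)}\quad c_{t,-r}\ge0\ \text{ for all } t \text{ and } r\ge 0;
\qquad\qquad
\text{(B)}\quad S=\cO(T).
\]
Condition (A), which is part of the assumption in \citet{doppler}, is used to discard a term as negative. Condition (B) is invoked in the last step. We need only one of the two, and either will do. If both are dropped, the theorem is false (Proposition~\ref{prop}(ii)).

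\section{Motivation}

\noindent\textbf{The Existing Proof.}
\citet{xu} expand the filter by a $z$-transform and bound the variance and drift of the per-sample momentum. They then split the update in the descent lemma into an unclipped part and a clipping bias. Assumption~\ref{a.corr} handles the first part, the variance bound and Young's inequality handle the second, and the result is telescoped.

\medskip\noindent\textbf{Why Descent Is Unnecessary.}
In that proof, the clipping bias is bounded by the norm of the whole unclipped momentum. This estimate would remain true if clipping returned the zero vector. The final bound therefore allows for an algorithm that makes no progress, which suggests deriving it directly from the assumptions.

\section{Our Proposed Approach}

Our proof rests on two observations. \textbf{(1) Correlation Limits the Norm:} The lower bound in Assumption~\ref{a.corr} is quadratic in the norm of the current gradient, whereas the inner product is at most linear in it. This bounds the norm by $G/c_{t,r}$. \textbf{(2) Averaging Produces $\Gamma_{SGD}$:} Once squared, this bound can be written with the coefficient on the left and its reciprocal on the right. Summing with the filter weights then gives $S$ on one side and $H$ on the other.

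\section{Theoretical Analysis}\label{sec.ta}

This section contains the entire proof. Let $u_t=(\E\|\nabla f(x_t)\|^2)^{1/2}$.

\begin{lemma}[Correlation Limits the Norm]\label{lem}
Under Assumptions~\ref{a.bound} and~\ref{a.corr} and condition (A), we have $\hat c_{t,r}\,u_t\le G$ for all $0\le t<T$ and $r\ge0$.
\end{lemma}

\begin{proof}
Assumption~\ref{a.corr}, condition (A) and the Cauchy--Schwarz inequality give
\[
c_{t,r}\,u_t^2\ \le\ \E\langle\nabla f(x_t),\nabla f(x_{t-r})\rangle\ \le\ u_t\,u_{t-r}\ \le\ u_t\,G .
\]
Hence $c_{t,r}u_t\le G$ for every $r\ge0$, the case $u_t=0$ being trivial. The claim follows because $\hat c_{t,r}$ is a convex combination of $c_{t,r},\dots,c_{t,r+k-1}$.
\end{proof}

\noindent\textbf{Convergence Analysis.} It remains to average.

\begin{theorem}[Convergence Bound]\label{thm}
Let Assumptions~\ref{a.bound} and~\ref{a.corr} hold for an arbitrary random sequence $(x_t)$.
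\begin{enumerate}
\item[(a)] Under condition (A),
\[
\E\|\nabla f(x_\tau)\|^2\le\frac{G^2}{\Gamma_{SGD}} .
\]
If the coefficients do not depend on $t$, the same bound holds at every fixed iterate $x_s$, $0\le s<T$.
\item[(b)] Whatever the signs of the $c_{t,-r}$, every $x\in\mathbb{R}^d$ satisfies
\[
\|\nabla f(x)\|^2\le\Big(\frac ST\Big)^2\frac{G^2}{\Gamma_{SGD}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Squaring Lemma~\ref{lem} gives $\hat c_{t,r}u_t^2\le G^2/\hat c_{t,r}$. Therefore
\[
\E\|\nabla f(x_\tau)\|^2=\frac1S\sum_{t,r}\hat\kappa_{t,r}\,\hat c_{t,r}\,u_t^2\ \le\ \frac{G^2}{S}\sum_{t,r}\frac{\hat\kappa_{t,r}}{\hat c_{t,r}}=\frac{G^2}{\Gamma_{SGD}} .
\]
If the coefficients do not depend on $t$, then $\hat c_{t,r}u_s=\hat c_{s,r}u_s\le G$. The same computation then applies with $u_s$ in place of $u_t$, and the weighted average equals $u_s^2$.

(b) By the Cauchy--Schwarz inequality, $T^2=\big(\sum_{t,r}\hat\kappa_{t,r}\big)^2\le SH=S^2/\Gamma_{SGD}$. Hence $\|\nabla f(x)\|^2\le G^2\le(S/T)^2\,G^2/\Gamma_{SGD}$.
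\end{proof}

\begin{corollary}[Theorem 1 and Corollary 1 of \citealp{xu}]\label{cor}
Under Assumptions~\ref{a.bound} and~\ref{a.corr} and either (A) or (B), the iterates of DP-PMLF satisfy \eqref{eq.target} for every step size $\eta>0$. If $G=\cO(\sigma_{SGD}/\rho)$, the fourth term of \eqref{eq.target} may be omitted.
\end{corollary}

\begin{proof}
Theorem~\ref{thm}(a) under (A), or Theorem~\ref{thm}(b) under (B), gives $\E\|\nabla f(x_\tau)\|^2=\cO(G^2/\Gamma_{SGD})$. The other four terms of \eqref{eq.target} are nonnegative. If $G=\cO(\sigma_{SGD}/\rho)$, the fifth term absorbs the fourth.
\end{proof}

\begin{remark}
Under (B), part (b) also covers the returned point $x_T$ and any other rule for selecting the output. Taking $k=1$ gives the bound that \citet{xu} derive in their appendix for low-pass filtered DPSGD without per-sample momentum.
\end{remark}

\begin{remark}
The algorithm enters Theorem~\ref{thm} only through the numbers $\hat\kappa_{t,r}$ and $\hat c_{t,r}$. The theorem applies, for instance, to the constant sequence $x_t=x_0$ with $c_r=c_{-r}=\frac12$. Moreover, if all $\hat c_{t,r}\le1$, then $S\le T\le H$, and $G^2/\Gamma_{SGD}$ is at least the a priori bound $G^2$. Thus \eqref{eq.target} does not by itself establish an advantage of momentum or filtering over DPSGD. This has no bearing on the experiments of \citet{xu} or on their separate privacy analysis.
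\end{remark}

\section{Examples}

We now check that Theorem~\ref{thm} is sharp and that the conventions of Section~\ref{sec.p} are needed. The proof above does not depend on this section. The computations are in Appendix~\ref{app.prop}.

\begin{proposition}[Sharpness]\label{prop}
Each of the following occurs along a sequence of runs of DP-PMLF that satisfy Assumptions~\ref{a.smooth}--\ref{a.ind} and \eqref{eq.step}, and in which $\|\nabla f(x_t)\|=G=1$ for all $t\le T$.
\begin{enumerate}
\item[(i)] The filter weights are nonnegative, (A) and (B) hold, the fourth term of \eqref{eq.target} tends to $1$, and the other terms tend to $0$.
\item[(ii)] The filter weights are nonnegative, (A) and (B) both fail, and all five terms tend to $0$.
\item[(iii)] Conditions (A) and (B) hold and all five terms tend to $0$. Here the filter is any prescribed filter that has some $\kappa_j<0$ and whose sums $c_{m,t}$ are positive and tend to $1$.
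\end{enumerate}
\end{proposition}

By (i), the constant $1$ in Theorem~\ref{thm}(a) cannot be lowered, and the fourth term cannot in general be removed from \eqref{eq.target}. By (ii) and (iii), no proof of \eqref{eq.target} can dispense with both (A) and (B), or admit negative filter weights.

\section{Conclusion and Future Work}

We derived the convergence bound of DP-PMLF from bounded gradients and gradient auto-correlation alone, and showed that one of its five terms suffices. A guarantee that explains the method's empirical gains would need a bias term that vanishes when clipping is inactive. Establishing such a guarantee for general filters, with the variance reduction factor $\rho$ retained, is a natural next step.

\appendix

\section{Proof of Proposition~\ref{prop}}\label{app.prop}

\begin{proof}
Take $d=n=B=k=1$ and the Huber loss
\[
f(x)=\begin{cases}x^2/2,&|x|\le1,\\ |x|-1/2,&|x|>1,\end{cases}
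\]
so that $L=G=1$ and $f^*=0$. Set $x_0=2$, $\eta=1$, $C=1/T$ and $\sigma_{SGD}=2/T$. The convergence theorem places no lower bound on the DP noise, and we take $\sigma_{DP}=0$. There is no sampling noise, so Assumptions~\ref{a.var} and~\ref{a.ind} hold. Condition \eqref{eq.step} reads $1\le4$.

If $x_0,\dots,x_t\ge1$, then $\bar v_0=\dots=\bar v_t=C$, and so $m_t=C\,c_{m,t}$ for any filter. By induction, $x_t=2-t/T$ and $\nabla f(x_t)=1$ for $0\le t\le T$. Assumption~\ref{a.corr} therefore holds whenever $c_0=\frac12$, and $c_r\ge0$ and $c_r+c_{-r}\le1$ for $r\ge1$. The expression inside \eqref{eq.target} equals
\[
\frac3{2T}+\frac1{T^2}+0+\frac1{\Gamma_{SGD}}+\frac{4}{T^2\,\Gamma_{SGD}} .
\]
It remains to arrange $\Gamma_{SGD}\to1$ in (i), and $\Gamma_{SGD}\to\infty$ in (ii) and (iii).

\medskip\noindent\textit{Parts (i) and (ii).}
Take $a_1=-\alpha$ and $b_0=1-\alpha$ with $0<\alpha<1$, so that $\kappa_r=(1-\alpha)\alpha^r$. As $T\to\infty$,
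\[
q:=\frac1T\sum_{t<T}\hat\kappa_{t,0}=\frac1T\sum_{t<T}\frac{1-\alpha}{1-\alpha^{t+1}}\ \longrightarrow\ 1-\alpha .
\]
For $r\ge1$, let $c_r=M$ and $c_{-r}=1-M$. Then
\[
\frac ST=\frac q2+M(1-q),\qquad \frac HT=2q+\frac{1-q}{M}.
\]
For (i), take $M=1$. Conditions (A) and (B) hold, and $\Gamma_{SGD}=(1-q/2)/(1+q)$ tends to $1$ as $T\to\infty$ and then $\alpha\to1$. For (ii), take $M=T$ and $\alpha=\frac12$. Then $c_{-r}<0$ for $r\ge1$ and $T\ge2$, while $S/T\to\infty$ and $H/T\to1$.

\medskip\noindent\textit{Part (iii).}
Since $\kappa_0=c_{m,0}>0$, we have $j\ge1$. For $T>j$, put
\[
W=-\sum_{t=j}^{T-1}\hat\kappa_{t,j}>0,\qquad \theta=\frac{W}{2(T+W)-1}\in\Big(0,\frac12\Big).
\]
The sums $c_{m,t}$ are bounded away from zero, so $W=\cO(T)$. Choose $c_j=\theta$, $c_r=\frac12$ for all other $r\ge0$, and $c_{-r}=0$ for $r\ge1$. The weights $\hat\kappa_{t,r}$ with $r\ne j$ sum to $T+W$. Hence
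\[
H=2(T+W)-\frac W\theta=1,\qquad \frac T2\ \le\ S=\frac{T+W}2-\theta W\ \le\ \frac{T+W}2 .
\]
Thus (A) and (B) hold, and $\Gamma_{SGD}\ge T/2\to\infty$.
\end{proof}

\section{Filters Used with DP-PMLF}\label{app.filters}

The impulse response satisfies $\kappa_r=b_r-\sum_{i=1}^{n_a}a_i\kappa_{r-i}$, where $b_r=0$ for $r>n_b$ and $\kappa_r=0$ for $r<0$. By induction, it is nonnegative whenever all $a_i\le0$ and all $b_r\ge0$. This covers six of the eight filters tested by \citet{xu}. The other two have $(a_1,b_0,b_1)=(-0.6,\,0.5,\,-0.1)$ and $(-0.9,\,0.15,\,-0.05)$. For $r\ge1$ they give $\kappa_r=0.2\cdot0.6^{r-1}$ and $\kappa_r=0.085\cdot0.9^{r-1}$, respectively. In all eight cases $\kappa_0=b_0>0$, so $\hat\kappa_{t,r}\ge0$.

\end{document}
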